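# CONVERGENCE AND JAMMING OF COLUMN GENERATION WHEN UNUSED COLUMNS ARE DROPPED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine when the usual rules for dropping columns preserve convergence of column generation, for semi-infinite programs with $m$ equality constraints. Throughout, the Extended Slater Condition holds, pricing is exact, and every restricted master is nondegenerate. Suppose an unused column is kept for at least one and at most $K$ further iterations. Then the master values converge to the optimum if $m\le 2$. For every $m\ge3$ and every $K\ge1$ they can converge to a smaller value, with no optimal limit point among the multipliers. This happens with a strongly concave objective, linear constraints, bounded multipliers and no ties. If unused columns are dropped at once, protecting $m+1$ fixed columns can cause the same failure for every $m\ge2$, although the method converges when nothing is protected. In the three-constraint example, any perturbation of the right-hand side of size $\varepsilon$ leaves at least order $\varepsilon^{-1/2}$ stalled iterations.

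Keywords: Column generation, Column dropping, Lagrange multipliers, Semi-infinite programming, Cutting planes.

## INTRODUCTION

Greenberg (4) proved that column generation converges in the presence of equality constraints. Like the proofs of Dantzig (2) and of Magnanti, Shapiro and Wagner (5), his argument uses the fact that generated columns stay in the master. For dropping columns he refers to the sufficient conditions of Murphy (6). Implementations often use a simpler rule, called aging: a column is removed after it has gone unused for a set number of iterations (see (1)). We ask whether such rules are safe.

The known safeguards are of three kinds. Eaves and Zangwill (3) allow cuts to be dropped after a test of sufficient progress. Topkis (9) drops inactive cuts when the objective of the cutting-plane master has curvature, and curvature is also assumed in the more recent analyses (7) and (10). It is absent here, because the dual master is a linear program. Finally, one may drop every unused column at once, which is the simplex method. Tang (8) used a determinant argument to prove convergence of a nondegenerate method of this kind for complex Chebyshev approximation.

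Degenerate masters can cycle even in finite linear programming, so we assume nondegeneracy. The master value then rises at every iteration. Keeping all unused columns gives convergence, and so does keeping none. One might expect the same of anything in between. Our main result is that this is false, and we find the exact number of constraints at which it fails.

| Treatment of unused columns | $m=1$ | $m=2$ | $m\ge3$ |
|---|---|---|---|
| Dropped at once | converges | converges | converges |
| Dropped at once, except for a fixed protected set | converges | **can jam** | **can jam** |
| Kept for between $1$ and $K$ further iterations | converges | converges | **can jam** |

The first row follows Tang's idea and is included for comparison. We have not found the two-constraint convergence theorem or the nondegenerate counterexamples in the literature. The counterexamples concern a particular right-hand side. The last section gives a lower bound under perturbation, but we do not decide whether jamming can occur for a set of right-hand sides of positive measure.

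## PROGRAM DESCRIPTION

Let $S$ be a compact set of policies, and let $f:S\to R$ and $g:S\to R^m$ be continuous. A mixed strategy $w$ is a probability distribution on $S$ with finite support. The program is

$$z^*=\text{Max}\{E_w(f): E_w(g)=0\}.$$

For equalities, the Extended Slater Condition of (4) says that $g(S)$ contains a positive and a negative multiple of each coordinate vector. Our convergence proofs use only its consequence that $0$ is interior to the convex hull of $g(S)$. Put

$$L^*(y)=\text{Max}\{f(x)-y\cdot g(x):x\in S\},$$

so that $L^*(y)\ge z^*$.

The *column* of $x$ will be viewed in two ways: as the point $(g(x),f(x))$ of $R^{m+1}$, and as the affine function $y\mapsto f(x)-y\cdot g(x)$. Policies with the same column are identified.

At iteration $k$ the program is restricted to a finite set $M_k$ of columns, where $M_0$ is assumed feasible. This master has value $z_k$, a basic optimal solution $w^k$ with support $B_k$, and multiplier $y^k$. Every column of $M_k$ is at most $z_k$ at $y^k$, with equality on $B_k$. If $L^*(y^k)=z_k$, the method stops at an optimum. Otherwise it generates a column $a^k$ attaining $L^*(y^k)$. A *dropping rule* then chooses

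$$B_k\cup\{a^k\}\subseteq M_{k+1}\subseteq M_k\cup\{a^k\}.$$

Let $P\subseteq M_0$ be a set of *protected* columns, possibly empty, which are never dropped. The *immediate rule* is

$$M_{k+1}=P\cup B_k\cup\{a^k\}.$$

An *aging rule with limit* $K\ge1$ is any dropping rule for which

$$B_{k-1}\subseteq M_{k+1}\subseteq P\cup B_k\cup B_{k-1}\cup\dots\cup B_{k-K}\cup\{a^k\}.$$

Sets with negative indices are empty. Between these bounds the choice may be adaptive or random.

A run is *nondegenerate* if every $B_k$ has $m+1$ members. The multiplier is then unique. Moreover $z_{k+1}>z_k$. Indeed, otherwise $w^k$ would still be optimal, which would force $y^{k+1}=y^k$ and leave $a^k$ violated. It follows that $a^k\in B_{k+1}$.

We say a run *converges* if it stops or $z_k\to z^*$, and that it *jams* otherwise. In an infinite convergent run, every weak limit point of $\{w^k\}$ is a feasible probability measure of value $z^*$.

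## MAIN RESULTS

We first find what a jammed run must look like, which gives the positive results. We then construct jammed runs in the remaining cases.

### Convergence

Suppose a nondegenerate run has $z_k\to\bar z<z^*$. View columns as points, and put $o_k=(0,z_k)$ and $o=(0,\bar z)$. Since $z_k<\bar z$,

$$o\text{ is not in the convex hull of any }M_k. \tag{F1}$$

Let $\Pi_k$ be the hyperplane through $B_k$. It contains $o_k$. The signed distance of a column $(g,f)$ from it is

$$h_k(g,f)=\frac{f-y^k\cdot g-z_k}{\sqrt{1+|y^k|^2}}.$$

Let the convex hull of $g(S)$ contain the ball of radius $r$ about $0$. At $a^k$ the numerator is at least $z^*-\bar z$, and it is also at least $r|y^k|-(\max f-\min f)$. So, whether or not the multipliers are bounded, there is $\gamma>0$ such that

$$h_k(a^k)\ge\gamma\quad\text{for all }k. \tag{F2}$$

Next, there is $\eta>0$ such that

$$\text{the columns of each }M_k\text{ are at distance at least }\eta\text{ from one another and from }o. \tag{F3}$$

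To see this, take two columns of $M_k$. Either both have been present from the start, or one was present when the other was last generated. There are finitely many pairs of the first kind, and (F2) covers the second. Also, (F2) gives $|a^k-o|\ge\gamma/2$ for large $k$. The finitely many earlier columns differ from $o$ by (F1).

If $j>k$ and $B_k\subseteq M_j$, then $h_j\le0$ on $B_k$. Averaging with the weights $w^k$ gives

$$\sum_{a\in B_k}w^k(a)\,|h_j(a)|\le z_j-z_k\le \bar z-z_k. \tag{F4}$$

Let $p_k,q_k$ be the two columns of largest weight in $w^k$. Since $o_k\to o$, (F3) keeps the largest weight away from $1$, so both weights are bounded away from $0$. By (F4), $p_k$ and $q_k$ are within $o(1)$ of $\Pi_j$ whenever $j>k$ and $B_k\subseteq M_j$.

We now reach a contradiction in three cases.

*One constraint, any rule.* The points $p_k,q_k$ lie on the line $\Pi_k$, are at least $\eta$ apart, and are within $o(1)$ of the line $\Pi_{k+1}$. These lines are therefore within $o(1)$ of each other on bounded sets. Since $a^k\in\Pi_{k+1}$, this contradicts (F2).

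*Two constraints, an aging rule.* Let $\Lambda_k\subset\Pi_k$ be the line through $p_k$ and $q_k$. Both points are within $o(1)$ of $\Pi_{k+1}$ and of $\Pi_{k+2}$, because $B_k$ is kept for two masters.

The planes $\Pi_{k+1}$ and $\Pi_{k+2}$ pass within $o(1)$ of $o$. The second contains $a^{k+1}$, which is at distance at least $\gamma$ from the first. So the acute angle between them is bounded away from zero. Their line of intersection is consequently within $o(1)$ of $p_k$ and $q_k$, and hence of $\Lambda_k$ on bounded sets. Thus, for a constant $C$,

$$\text{dist}(a,\Lambda_k)\le C\,|h_{k+2}(a)|+o(1)\qquad(a\in B_{k+1}). \tag{F5}$$

Taking $a=p_{k+1}$ and $a=q_{k+1}$ shows that $\Lambda_{k+1}$ is within $o(1)$ of $\Lambda_k$ on bounded sets. Taking $a=a^k$ and using (F2) shows that $|h_{k+2}(a^k)|$ is bounded away from zero. By (F4), $w^{k+1}(a^k)\to0$. Hence

$$B_{k+1}=\{p_{k+1},q_{k+1},a^k\}\quad\text{for large }k.$$

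Since $K$ is fixed, for large $k$ the column $a^k$ is at distance at least $\gamma/2$ from each of $\Lambda_{k+1},\dots,\Lambda_{k+K+2}$. It is therefore used once and is then dropped without becoming a $p_j$ or a $q_j$. So all the pairs $\{p_j,q_j\}$ come from a fixed finite set of columns, and some pair occurs infinitely often. The third weight tends to zero, so $o$ lies on the segment joining that pair. This contradicts (F1).

*The immediate rule, with $P$ empty.* List the $m+2$ columns of $M_{k+1}$ in the order of their latest entry. Those present from the start are affinely independent members of $B_0$. For any other member $a^i$, all the earlier members lay in $B_i$, so by (F2) $a^i$ is at distance at least $\gamma$ from their affine hull.

Thus $M_{k+1}$ spans a simplex with bounded diameter and with volume bounded away from zero. The vectors $w^k$ and $w^{k+1}$ are the barycentric coordinates of $o_k$ and $o_{k+1}$ in this simplex. Hence

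$$\|w^{k+1}-w^k\|_1\le C(z_{k+1}-z_k).$$

The strategies therefore converge in $\ell_1$ to a distribution with mean $o$ and at most $m+1$ atoms. Each atom belongs to $B_k$ for all large $k$, which again contradicts (F1).

This establishes the

**CONVERGENCE THEOREM:** *Suppose $0$ is interior to the convex hull of $g(S)$. Every nondegenerate run converges in each of these cases:*

1. *$m=1$, with any dropping rule;*
2. *$m=2$, with any aging rule and any protected set;*
3. *any $m$, with the immediate rule and no protected columns.*

### A jammed run for aging rules

From now on columns are viewed as affine functions of $y$. We certify a master solution $(z,y)$ by checking three things:

- $m+1$ of its columns equal $z$ at $y$;
- their gradients span $R^m$ and have a strictly positive combination equal to zero;
- every other column of the master is less than $z$ at $y$.

By linear programming duality, the primal and dual solutions are then unique and the master is nondegenerate.

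In the construction, two pairs of nearly opposite columns take turns carrying the weight. Each change of pair improves the value slightly and sends the multiplier back to a region whose cuts have expired. Both of our examples use

$$Q_d(u)=u+4d(u-1)-4d^2,\qquad 0\le d\le d_0,$$

where $d_0$ will be small, together with the identity

$$Q_s(1-z)=1-z+z^2-4(s+z/2)^2. \tag{J1}$$

Fix $K\ge1$ and put $n=K+1$. Write $y=(u,v,t)$ and $p=v-u$. For $0\le i\le n$ let

$$t_i=-2+i/n,\qquad c_i=n\,3^{\,n-i}.$$

The columns are the constant $1/4$, the functions

$$\begin{aligned}
A&=-u, & H_d&=Q_d(u)+d^2t &&(0\le d\le d_0),\\
E&=-u+\tfrac14(1-p-t),\qquad & G_i&=-u+c_i(p+t_i-t) &&(1\le i\le n),
\end{aligned}$$

and their mirror images, defined by $\bar\ell(u,v,t)=\ell(v,u,-t)$. Put

$$Z_d(t)=\frac{d^2t-4d-4d^2}{2+4d},\qquad \sigma(d)=-\tfrac12Z_d(0)=d-\frac{d^2}{1+2d}.$$

Where $A=z$, the inequality $H_d\le z$ is equivalent to $z\ge Z_d(t)$. Where $\bar A=z$, the inequality $\bar H_d\le z$ is equivalent to $z\ge Z_d(-t)$.

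The run consists of phases. A phase has parameters $d^->d>d^+>0$, with $d=\sigma(d^-)$ and $d^+=\sigma(d)$. We claim that its master solutions are as follows. In every row $u=-z$ and $z=Z_d(t)$. Constants in $O(\cdot)$ may depend on $K$.

| Stage | Basis | $(p,t)$ | Column generated |
|---|---|---|---|
| $0$ | $A,\ H_d,\ \bar A,\ \bar H_{d^-}$ | $(0,\,-2+O(d))$ | $G_1$ |
| $1\le i<n$ | $A,\ H_d,\ \bar A,\ G_i$ | $(0,\,t_i)$ | $G_{i+1}$ |
| $n$ | $A,\ H_d,\ \bar A,\ G_n$ | $(0,\,-1)$ | $E$ |
| $n+1$ | $A,\ H_d,\ G_n,\ E$ | $(1,\,0)$ | $\bar H_{d^+}$ |
| $n+2$ | $A,\ H_d,\ \bar A,\ \bar H_{d^+}$ | $(0,\,2+O(d))$ | |

Stage $n+2$ is the mirror image of stage $0$, with $(d^-,d)$ replaced by $(d,d^+)$. It serves as stage $0$ of the next, mirrored, phase. We take $M_0$ to be the basis of stage $0$ with $d^-=d_0$. It then suffices to verify one phase.

*The equalities.* For stages $1,\dots,n+1$ these follow by substitution. At stage $n+2$ the coordinate $t$ solves $Z_d(t)=Z_{d^+}(-t)$. Writing $\theta(d)=d^2/(1+2d)$, this gives

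$$t=\frac{4\,\theta(d^+)}{\theta(d)+\theta(d^+)}=2+O(d).$$

Stage $0$ follows by symmetry.

*The weights.* In the coordinates $(u,p,t)$ the gradients are

$$\nabla A=(-1,0,0),\qquad \nabla\bar A=(-1,-1,0),\qquad \nabla G_i=(-1,c_i,-c_i),$$

$$\nabla E=(-1,-\tfrac14,-\tfrac14),\qquad \nabla H_d=(1+4d,0,d^2),\qquad \nabla \bar H_d=(1+4d,1+4d,-d^2).$$

The gradients of each listed basis span $R^3$. For small $d$, each of

$$H_d+d^2\bar A+\frac{d^2}{c_i}G_i,\qquad H_d+\frac{d^2}{2c_n}G_n+2d^2E$$

has gradient $(\alpha,0,0)$ with $\alpha>0$. Adding $\alpha A$ gives the positive combinations for stages $1,\dots,n+1$. For stage $n+2$, and by symmetry for stage $0$, use

$$(d^+)^2\big[H_d+(1+4d)A\big]+d^2\big[\bar H_{d^+}+(1+4d^+)\bar A\big].$$

*The columns present.* Apart from the newest column, a master contains only columns from the preceding $n$ bases. It contains all columns from the preceding two. So each listed basis is available. In particular $\bar A$, which is unused at stage $n+1$, is still present at stage $n+2$.

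At stage $i$, for $1\le i\le n$, the other columns present are among the following.

- The columns $G_j$ with $j<i$. They satisfy $G_j-z=c_j(t_j-t_i)<0$.
- The columns $\bar G_j$. They satisfy $\bar G_j-z=c_j(t_j+t_i)<0$.
- The column $\bar E$. It was last used one iteration before stage $0$, so it can be present only if $i<n$. Then $\bar E-z=(1+t_i)/4<0$.
- The column $\bar H_{d^-}$. The function $Z_d(t)-Z_{d^-}(-t)$ is strictly increasing and vanishes at $-2+O(d)<t_1$. So this column is also less than $z$.

At stage $n+1$ the column $\bar H_{d^-}$ has expired, as have $\bar E$ and all $\bar G_j$. The unused columns are among $\bar A$ and the $G_j$ with $j<n$. They satisfy $\bar A-z=-1$ and $G_j-z=c_j(1+t_j)<0$.

At stage $n+2$ the unused columns are among $E$ and the $G_j$. These are less than $z$ because $p=0$ and $t>1$.

*Pricing.* The multipliers of stages $0,\dots,n$ are within $O(d_0)$ of $(0,0,t_0),\dots,(0,0,t_n)$. At those points $A$, $\bar A$, $H_s$ and $\bar H_s$ are $O(d_0)$, while $\bar G_j$ and $\bar E$ are nonpositive.

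At $(0,0,t_{i-1})$ we have $G_j=3^{\,n-j}(j-i+1)$. This is largest only for $j=i$, where it is at least $1$, and $E\le3/4$. At $(0,0,-1)$ we have $E=1/2$ and every $G_j\le0$. So for small $d_0$ the column in the table exceeds all others by a fixed margin.

At stage $n+1$ the multiplier is $(-z,1-z,0)$, with $z=Z_d(0)$. Every $\bar H_s$ has value $1+O(d_0)$ there, and every other column is at most $1/4$ for small $d_0$. By (J1), the unique maximizer is $\bar H_s$ with $s=-z/2=d^+$.

This verifies the table. The run is infinite and all its master values are negative, while the constant column is feasible with value $1/4$.

### A jammed run with protected columns

Now let $m=2$. Put $\lambda_1=y_1$, $\lambda_2=y_2$ and $\lambda_3=\frac32-y_1-y_2$, with subscripts read modulo $3$. The columns are the constant $1/4$ and, for $i=1,2,3$ and $0\le d\le d_0$,

$$\begin{aligned}
A_i&=-\lambda_i,\\
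H_{i,d}&=Q_d(\lambda_i)+d^3(1+\lambda_{i-1}-\lambda_i),\\
G_i&=-\lambda_i+4(\lambda_{i+1}-\lambda_i-1)=2-9\lambda_i-4\lambda_{i-1}.
\end{aligned}$$

Use the immediate rule with $P=\{A_1,A_2,A_3\}$ and $M_0=P\cup\{H_{1,d_0}\}$. The $g$-vectors of $P$ have $0$ interior to their convex hull. They therefore bound the multipliers, as the Slater policies do in (4). A phase is as follows.

| Stage | Basis | $\lambda$, up to $O(d)$ | Column generated |
|---|---|---|---|
| $0$ | $A_1,\ H_{1,d},\ A_3$ | $(0,\frac32,0)$ | $G_1$ |
| $1$ | $A_1,\ H_{1,d},\ G_1$ | $(0,1,\frac12)$ | $H_{2,d^+}$ |
| $2$ | $A_2,\ H_{2,d^+},\ A_1$ | $(0,0,\frac32)$ | |

Stage $2$ is stage $0$ with subscripts advanced by one and $d$ replaced by $d^+$, which is determined below.

In the coordinates $(\lambda_1,\lambda_3)$, the gradients of $A_1$, $A_3$, $G_1$ and $H_{1,d}$ are

$$(-1,0),\qquad(0,-1),\qquad(-9,-4),\qquad(1+4d-d^3,\ d^3).$$

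Give $H_{1,d}$ weight $1$. At stage $0$ give $A_3$ weight $d^3$, and at stage $1$ give $G_1$ weight $d^3/4$. In each case a positive weight on $A_1$ makes the total gradient zero. Solving the equalities gives the listed points, with $z=Z_d(0)+O(d^3)<0$. The unused protected columns are at most $-\frac12+O(d)$, so they are less than $z$.

At stage $0$, the column $G_1$ has value $2+O(d)$ and every other column is at most $\frac32+O(d_0)$.

At stage $1$ we have exactly $\lambda_1=-z$ and $\lambda_2=1-z$, so $H_{2,s}=Q_s(1-z)$. Every column outside this family is at most $\frac12+O(d_0)$. By (J1), the unique maximizer has

$$d^+=-z/2=d-d^2+O(d^3)\in(0,d).$$

At stage $2$ the unused columns are $A_3=-\frac32+O(d)$, $G_1=-4+O(d)$ and $H_{1,d}$. There $\lambda_1=\lambda_2=-z$ and $H_{2,d^+}=z$, so

$$H_{1,d}-z=Q_d(-z)-Q_{d^+}(-z)+O(d^3)=-4d^2+O(d^3)<0.$$

Thus, for small $d_0$, this run also continues forever with negative master values.

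### More constraints, and a strongly concave objective

To increase $m$ by one, replace every column $\ell(y)$ by $\ell(y)+y_{m+1}$ and add the starting column $-y_{m+1}$. In the second example, protect this column as well. It belongs to every basis with weight $1/2$, and $y_{m+1}$ equals $-z/2$, where $z$ is the old master value. The other coordinates and the generated columns are as before. The master values and the optimal value are halved. Both examples therefore extend to all larger $m$.

Write $\ell^k$ for the column generated at iteration $k$, and put $g^k=-\nabla\ell^k$. In each example there is $\mu>0$ such that

$$\ell^k(y^k)-\ell(y^k)\ge\mu\,|\nabla\ell-\nabla\ell^k|^2\quad\text{for every column }\ell\text{ and every }k. \tag{J2}$$

When $\ell$ and $\ell^k$ belong to the same one-parameter family, this follows from (J1), since the gradients are Lipschitz in the parameter. In all other cases it follows from the fixed pricing margins and the boundedness of the gradients. Define

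$$F(\xi)=\inf_k\big\{\ell^k(y^k)+y^k\cdot\xi-\mu|\xi-g^k|^2\big\}.$$

The function $F(\xi)+\mu|\xi|^2$ is an infimum of affine functions with bounded coefficients. Hence $F$ is strongly concave and is Lipschitz on bounded sets. By (J2), $F(g)\ge f$ for every column $(g,f)$, with equality for generated columns.

Let $S$ be a sufficiently large ball about $0$ in $R^{m+1}$, and consider the program

$$\text{Maximize } F(\xi)-s^2:\quad (\xi,s)\in S,\quad \xi=0.$$

It satisfies the Extended Slater Condition, and by concavity its value is $z^*=F(0)$. This is at least the optimal value of the example, so it is positive.

Each starting column $(g,f)$ is the column of the policy $(g,\sqrt{F(g)-f})$. At $y^k$ the Lagrangian satisfies

$$F(\xi)-s^2-y^k\cdot\xi\le\ell^k(y^k)-\mu|\xi-g^k|^2-s^2,$$

with equality at $(g^k,0)$. That policy is the unique maximizer, so the run is unchanged. Setting $\xi=0$ and $s=0$ also gives

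$$L^*(y^k)\ge z^*+\mu|g^k|^2.$$

The gradients of the generated columns are bounded away from zero. We have obtained the

**JAMMING THEOREM:** *Consider either of these cases:*

1. *$m\ge3$, a given $K\ge1$, and any aging rule with limit $K$ and no protected columns;*
2. *$m\ge2$ and the immediate rule, with a suitable protected set of $m+1$ columns whose $g$-vectors have $0$ interior to their convex hull.*

*In each case there are a program and a starting master with the following properties. The set $S$ is a ball, $f$ is strongly concave, $g$ is linear, and the Extended Slater Condition holds. The run is infinite and nondegenerate, and its multipliers are bounded. Every master has unique primal and dual solutions, and every pricing problem has a unique solution. Nevertheless,*

$$\sup_k z_k\;<\;z^*\;<\;\inf_k L^*(y^k).$$

*In particular, no weak limit point of the mixed strategies is optimal, and no limit point of the multipliers minimizes $L^*$.*

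In the first case the program depends on $m$ and $K$, but not on the particular aging rule.

## STABILITY

The bases in these examples are nondegenerate, but they approach degeneracy. It is therefore natural to try a perturbation. We consider two. The first replaces $E_w(g)=0$ by $E_w(g)=b$, where $\|b\|_\infty\le\varepsilon$. The second is the relaxation $\|E_w(g)\|_\infty\le\varepsilon$ studied in (4). In both, $B_k$ still denotes the support of the master solution.

Take the three-constraint program above, with the same starting master. At stages $1,\dots,n+1$, all normalized weights are at least a constant times $d^2$. The basis matrices have bounded inverses, because their limits at $d=0$ are nonsingular. At stages $0$ and $n+2$ the weights are bounded away from zero. The determinant there has order $d^2$, so the inverse has norm $O(d^{-2})$.

Hence there is $c>0$ such that every basis of the phase keeps positive weights for all right-hand sides with $\|b\|_\infty\le cd^2$. Dual feasibility does not depend on $b$. So, as long as $\varepsilon\le cd^2$, the first perturbation changes neither the bases nor the multipliers.

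The same holds for the relaxation. Any optimal solution of a relaxed master is optimal for its own right-hand side, so its support is the listed basis. Complementary slackness then gives the same multiplier.

Finally,

$$\frac1{\sigma(d)}=\frac1d+\frac1{1+d},$$

so $1/d$ grows by less than $1$ in each phase. The condition $\varepsilon\le cd^2$ therefore holds for at least $\sqrt{c/\varepsilon}-O(1)$ phases. During those phases the perturbed master value is at most $z_k+\varepsilon\|y^k\|_1\le C\varepsilon$. The perturbed optimal value is at least $\frac14-C\varepsilon$, since $F(0)\ge\frac14$ and $F$ is Lipschitz near $0$. This gives the

**PERTURBATION THEOREM:** *Fix $K\ge1$, and take the program and starting master of case 1 of the Jamming Theorem with $m=3$. There are $c_K>0$ and $\varepsilon_K>0$ with the following property. For $0<\varepsilon<\varepsilon_K$, under either perturbation and any aging rule with limit $K$ and no protected columns, the master value stays at least $1/8$ below the perturbed optimum for the first $c_K\,\varepsilon^{-1/2}$ iterations.*

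In a nondegenerate run, jamming is easy to prevent. By (F3) and compactness, the masters of a jammed run have bounded size. It is therefore enough to keep the most recently generated $K_k$ columns, in addition to the basis, where $K_k\to\infty$ however slowly. This is the classical compactness argument. The Jamming Theorem shows that, from three constraints on, no fixed age limit gives the same guarantee.
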